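# Online Collaborative Filtering from Noisy Ratings: Optimal Regret and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that may show an item to each user only once must learn which items are alike from the ratings of its own recommendations. We study this problem with $N$ users, $T$ recommendations per user, noisy ratings, and an unknown item space of covering dimension $d>1$. Up to a factor $(NT)^{o(1)}$, the minimax regret per user is
$$1+T\min\{(NT)^{-1/(d+2)},\,T^{-1/d}\}+T/N .$$
For $T\le N^{d/2}$ this rate is attained in polynomial time. The algorithm refines a tree of item clusters and takes each measurement from users who are already likely to enjoy the item. Beyond that horizon a computational gap opens. Under the bipartite planted clique conjecture, the optimal polynomial-time regret for $N^{d/2}\le T\le N^{d-1/2}$ is $T/\sqrt N$, while unrestricted algorithms achieve $T^{1-1/d}$.

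## 1 Introduction

We study online collaborative filtering when ratings are unreliable. Think of a news service with an endless supply of articles. A reader who arrives must be shown something new, and her click is only a noisy sign of whether she liked it. Two articles are similar if few readers disagree about them. The service can measure this only by showing both articles to readers, and each such measurement may be a bad recommendation.

The same difficulty arises for films, books and other goods that are consumed once. We use the model of Bresler, Shah and Voloch [1], with noise added to the ratings.

> **Noisy Collaborative Filtering: Problem Statement.** There are $N$ users and infinitely many items. Item $j$ has a hidden type $x_j\in\{0,1\}^N$, drawn independently from an unknown distribution $\mu$. User $u$ likes $j$ if $x_j(u)=1$. In each of $n=NT$ rounds a uniformly random user $u$ arrives and is shown an item $j$ that she has not seen. The algorithm observes $x_j(u)$ flipped independently with probability $\sigma$. The goal is to minimize the regret $\mathrm{Reg}$, the expected number of rounds with $x_j(u)=0$, divided by $N$.

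A natural plan is to cluster the items first. At resolution $r$ there are about $r^{-d}$ clusters, and estimating a distance to within $r$ takes about $r^{-2}$ noisy ratings. One could therefore ask a panel of $r^{-2}$ users to rate $r^{-d}$ items. This plan has two defects. A constant fraction of those recommendations may be bad, and $r^{-d}$ may far exceed the number of visits of any panel member. Our algorithm removes both defects, and our lower bounds show that its remaining cost is necessary.

### 1.1 Related Work

The closest work is [1], which assumes noiseless ratings and a measure $\mu$ of doubling dimension $d$. It obtains regret $\tilde O(T^{(d+1)/(d+2)})$ up to $T\asymp N^{(d+2)/(d+5)}$, followed by linear growth with slope of order $N^{-1/(d+5)}$. It proves an asymptotic lower bound of order $T/N$ and asks for a matching lower bound like those for bandits in metric spaces [2]. We determine the rate under the assumptions customary for such bandits: noisy feedback and bounded covering dimension.

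Nearly optimal regret is known for finitely many user and item types with independent random preferences [3, 4]. In that setting noise is regarded as a routine extension [4]. Noisy ratings with limits on repetition have also been studied for clustered models [5, 6, 7]. Without separation between types, we find that noise changes both the exponent of the regret and its computational complexity.

Several tools come from earlier work. Mason, Tripathy and Nowak [8] search a cover tree [9] with a noisy oracle by resolving distances only to the scale of the current level, and we estimate distances on the same principle. We split cells with the random partition of [10] and analyze it by telescoping ratios of ball sizes, as in [11]. Splitting one noisy bit into independent copies is the cloning device of [12]. Our hardness assumption is a version of a conjecture in [13], and amplifying planted clique hardness by random padding follows Hirahara and Shimizu [14].

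### 1.2 Main Contributions

We prove two upper bounds and two lower bounds. Together they give the following optimal regret, up to factors $n^{o(1)}$. The polynomial-time lower bounds in the last two rows assume Conjecture 9. Everything else is unconditional.

| Horizon | All algorithms | Polynomial time |
|---|---|---|
| $T\le N^{1/(d+1)}$ | $1$ | $1$ |
| $N^{1/(d+1)}\le T\le N^{d/2}$ | $T^{\frac{d+1}{d+2}}N^{-\frac1{d+2}}$ | $T^{\frac{d+1}{d+2}}N^{-\frac1{d+2}}$ |
| $N^{d/2}\le T\le N^{d-1/2}$ | $T^{1-1/d}$ | $T/\sqrt N$ |
| $T\ge N^{d-1/2}$ | $T^{1-1/d}+T/N$ | between $Tn^{-\frac1{2d+1}}+T/N$ and $T/\sqrt N$ |

The upper bounds also hold in the setting of [1], since an algorithm can add noise itself. There they improve on [1] by a polynomial factor whenever $T$ is a positive power of $N$.

### 1.3 Notation

Fix $d>1$, $A\ge2$, $\nu\in(0,1/4]$ and $\sigma\in(0,1/2)$. Algorithms know these numbers and the integers $N\ge2$ and $T\ge1$. Polynomial time means time polynomial in $n$. We ignore the negligible error of sampling with finite precision.

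Statements involving $\epsilon$ hold for every fixed $\epsilon\in(0,1)$ and all sufficiently large $n$. Constants $c,C$ and those hidden in $O(\cdot)$ may depend on $d,A,\nu,\sigma,\epsilon$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

For a set $V$ of users, define the pseudometric
$$\gamma_V(j,j')=\tfrac1N\,|\{u\in V:x_j(u)\ne x_{j'}(u)\}|,$$
and let $\gamma=\gamma_{[N]}\ge\gamma_V$. We use $\gamma$ for both items and types. Put $\lambda=(1-\sigma)/\sigma$ and $T'=2T+\lceil6\ln n\rceil$. By a Chernoff bound, with probability at least $1-n^{-5}$ no user arrives more than $T'$ times.

## 2 Covers and Audience Trees

We first define the class of item spaces and the data structure.

**Definition 1.** A distribution $\mu$ belongs to $\mathcal M$ if:

1. for every $r\in(0,1]$, its support can be covered by at most $Ar^{-d}$ sets of $\gamma$-diameter at most $r$;
2. every user likes a $\mu$-random item with probability at least $\nu$.

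A measure of doubling dimension $d$ gives mass at least $(r/2)^d$ to each ball of radius $r\le1$ centered in its support. It therefore satisfies the first condition with $A=8^d$.

**Definition 2.** Let $B$ and $K$ be positive integers and $r_i=B^{-i}$. A node of an *audience tree* is a triple $(Q,V,w)$ consisting of a *cell* $Q$ of items, an *audience* $V$ of users, and a positive integer *weight* $w$. The root is at level $0$. Its cell is a pool of items, its audience is $[N]$, and its weight is $K$. The tree has three invariants.

1. **Nesting.** The children of a node have disjoint cells contained in its cell, and audiences contained in its audience.
2. **Budget.** The weights at level $i$ sum to at most $K(2B)^i$.
3. **Safety.** For a constant $\theta>0$, each item in a level-$i$ cell is disliked by at most $2Nr_{i-1}/\theta$ members of that cell's audience.

Safety makes ratings from an audience cheap. The weight limits the number of children, so the tree may discard most of the pool. Audiences also shrink, and the main task is to show that every user remains in enough of them.

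## 3 The Audience Tree Algorithm

Let $B=5^\tau$ be the largest power of $5$ not exceeding $n^{\epsilon/13}$. Let $D$ be the largest positive integer with
$$B^{2D+5}\le N\quad\text{and}\quad B^{(d+2)D}\le n .$$
Then $D=O(1)$. If no such integer exists, the algorithm recommends arbitrary items. Otherwise set
$$K=\lceil TB^{5-D}\rceil,\qquad M=KB^{D+3}+\lceil B^{dD+3}\rceil,\qquad \pi_i=KB^i/M .$$
Since $N\ge B^{2D+5}$ and $NK\ge nB^{5-D}\ge B^{(d+1)D+5}$, we have
$$MB^{D+1}\le NK\le n^2. \tag{1}$$
Finally, put $\kappa=\frac12\,5^{-28/\epsilon}$ and $\theta=\kappa^D\nu/(12D\,2^D)$. Let $J=S=\lceil C\ln n\rceil$ for a sufficiently large constant $C$.

The algorithm grows $S$ independent trees of depth $D$, each on its own pool of $M$ new items.

### 3.1 Splitting a Cell

A rating cannot be repeated, but different levels may need it. We convert each rating into $2D$ independent and somewhat noisier copies (Appendix A.1). After debiasing, these are bounded variables $\tilde y^{(1)}_{uj},\dots,\tilde y^{(2D)}_{uj}$. Given the types, all the copies are independent, and $\tilde y^{(a)}_{uj}$ has mean $x_j(u)$.

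**Algorithm 1: `Split`**$(Q,V,w)$, creating nodes at level $i$

1. Let $b=Bw$. Draw centers $c_1,\dots,c_b$ independently and uniformly from $Q$. Draw $s$ uniformly from $\{5^kr_i:0\le k<\tau\}$.
2. For each $j\in Q$, form a panel $P_j$ by including each user of $V$ independently with probability $\pi_i$.
3. *First batch.* Request ratings of each $j$ from $P_j$, and of each center from all of $V$. Using copy $2i-1$, compute for $j\ne c$
$$\hat\gamma(j,c)=\frac1{N\pi_i}\sum_{u\in P_j}\big(\tilde y_{uj}+\tilde y_{uc}-2\tilde y_{uj}\tilde y_{uc}\big),$$
and set $\hat\gamma(c,c)=0$.
4. Assign each $j$ to the first center $c$ with $\hat\gamma(j,c)\le3s$. Discard unassigned items and groups of fewer than $J$ items.
5. *Second batch.* From each remaining group $Q'$, draw $J$ *probes* uniformly without replacement and request their ratings from all of $V$. Let $\hat f_u(Q')$ be the average of $\tilde y^{(2i)}_{uj}$ over the probes $j$.
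6. Give the child with cell $Q'$ the audience $\{u\in V:\hat f_u(Q')\ge2\theta\}$ and the weight $\lceil b|Q'|/|Q|\rceil$.

Each item has its own panel, so the work is spread over the whole audience. Only centers and probes are rated by all of $V$.

### 3.2 Serving Users While the Trees Grow

In each node $(Q,V,w)$, mark any $\min\{|Q|,B^2w\}$ items. The *level-$i$ menu* of user $u$ consists of the marked items of all level-$i$ nodes, in all $S$ trees, whose audience contains $u$.

**Algorithm 2: `Audience-Tree`**

1. For $i=1,\dots,D$, run `Split` in parallel on all nodes at level $i-1$. Allow $\lceil NKB^{i+1}/8\rceil$ rounds for each of the two batches.
2. During a batch, show an arriving user an item requested from her that she has not seen. If there is none, show her an unseen item of her level-$(i-1)$ menu. Answer requests for previously rated pairs from the stored copies.
3. After the last batch, show each arriving user an unseen item of her level-$D$ menu.

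If a batch ends with an unanswered request or a menu runs out, the algorithm recommends arbitrary items from then on. It stops after $n$ rounds in any case.

## 4 Theoretical Guarantees

We address the accuracy of the trees, the regret that can be achieved, the limits on all algorithms, and the limits on efficient ones. The proofs are in Appendix B.

### 4.1 Accuracy

Let $f_u(Q')$ be the fraction of $Q'$ that $u$ likes. Call $\hat\gamma$ *accurate* if it is within $r_i$ of $\gamma_V$, and call $\hat f_u$ *accurate* if it is within $\theta$ of $f_u$. For the analysis we define the *corrected run*, in which all requests are answered and each inaccurate estimate is replaced by the true value.

**Lemma 3.** The corrected run satisfies the three invariants. With probability at least $1-n^{-2}$ it makes no replacement.

**Lemma 4.** Let $\mu\in\mathcal M$. In the corrected run, with probability at least $1-n^{-2}$, every user's level-$i$ menu has at least $KB^{i+2}$ items for all $0\le i\le D$.

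Lemma 4 needs no doubling assumption. Each level spans $\Theta(\log n)$ candidate radii and the pool has polynomial size. Hence balls around any item grow by only a constant factor at a typical radius.

### 4.2 Regret Upper Bounds

**Theorem 5.** `Audience-Tree` runs in polynomial time, and for every $\mu\in\mathcal M$,
$$\mathrm{Reg}\le n^\epsilon\big(1+Tn^{-1/(d+2)}+T/\sqrt N\big).$$

**Remark 6.** If $\sigma=0$, smaller panels suffice, and the same algorithm has regret at most $n^\epsilon(1+Tn^{-1/(d+1)}+T/N)$. The slower rates and the computational gap below are therefore caused by the noise.

Long horizons call for an exhaustive method, `Posterior-Greedy`, given in Appendix A.2.

**Theorem 7.** For every $\mu\in\mathcal M$, `Posterior-Greedy` has $\mathrm{Reg}=O\big((T^{1-1/d}+T/N)\log^2n\big)$.

### 4.3 A Lower Bound for All Algorithms

**Theorem 8.** For every algorithm there is a $\mu\in\mathcal M$ with
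$$\mathrm{Reg}\ge n^{-\epsilon}\Big(1+T\min\{n^{-1/(d+2)},T^{-1/d}\}+T/N\Big).$$

The hard instance has about $h^{-d}$ types, each disliked by a random $h$-fraction of the users. To learn that a user likes a type, an algorithm must show her many items of that type. We prove that it cannot gather more than a constant number of them for any user.

### 4.4 A Lower Bound for Polynomial Time

Fix $q\in(0,1)$. Let $\mathbb Q$ be the law of an $m_1\times m_2$ matrix of independent Bernoulli$(q)$ entries. Let $\mathbb P$ be its law after a uniformly random $k_1\times k_2$ submatrix is overwritten with ones. Call a sequence of sizes *subcritical* if $m_1\to\infty$, the numbers $m_1,m_2$ are polynomially related, and $k_i\le m_i^{1/2-c}$ for $i=1,2$ and a fixed $c>0$.

**Conjecture 9 (bipartite planted clique at density $q$).** Along no subcritical sequence can randomized circuits of polynomial size distinguish $\mathbb P$ from $\mathbb Q$ with error tending to zero.

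For $q=1/2$ this is the bipartite conjecture of [13], stated for circuits and only for sizes polynomially below the threshold.

**Theorem 10.** Assume Conjecture 9 for some $q\le\sigma/(1-\sigma)$. In particular, $q=1/2$ suffices when $\sigma\ge1/3$. For every polynomial-time algorithm and all sufficiently large $n$, there is a $\mu\in\mathcal M$ with
$$\mathrm{Reg}\ge n^{-\epsilon}\,T\min\{N^{-1/2},\,n^{-1/(2d+1)}\}.$$

A recommender need not find a planted block. It only has to avoid the block, and it uses a polynomially small fraction of the matrix. The reduction therefore shows that efficiently decidable events have comparable probabilities under $\mathbb P$ and $\mathbb Q$ even when those probabilities are polynomially small.

**Corollary 11.** The table in Section 1.2 holds. Under the assumption of Theorem 10, polynomial-time algorithms lose a polynomial factor whenever $T=N^\alpha$ with $d/2<\alpha<2d$.

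This follows by comparing exponents in the four theorems. Note that $n^{-1/(d+2)}\le T^{-1/d}$ and $n^{-1/(d+2)}\ge N^{-1/2}$ are both equivalent to $T\le N^{d/2}$. Likewise $N^{-1/2}\le n^{-1/(2d+1)}$ is equivalent to $T\le N^{d-1/2}$.

## 5 Conclusion

We determined the minimax exponent of noisy online collaborative filtering over item spaces of bounded covering dimension. An efficient algorithm is optimal until the fraction of bad recommendations falls to $N^{-1/2}$. At that scale all $N$ noisy ratings of two items no longer suffice to compare them. Under the planted clique assumption, efficient algorithms then stall while unrestricted ones keep improving.

Three questions remain open. The polynomial-time exponent is not determined for $T>N^{d-1/2}$. Our bounds leave factors $n^{o(1)}$, and the constants of `Audience-Tree` grow quickly as $\epsilon\to0$. Finally, our hard instances do not have bounded doubling dimension, so the lower bounds do not apply to that smaller class.

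## A Additional Methods

### A.1 Copying a Rating

Define $\sigma'\in(0,1/2)$ by $((1-\sigma')/\sigma')^{2D}=\lambda$. For $x\in\{0,1\}$, let $\Pi_x$ be the law of $2D$ independent copies of $x$, each flipped with probability $\sigma'$. On observing a rating $y$, sample the copies from
$$\Gamma_y=\frac{(1-\sigma)\Pi_y-\sigma\Pi_{1-y}}{1-2\sigma}.$$
This is a probability distribution because $\Pi_{1-y}\le\lambda\Pi_y$ pointwise. If the true preference is $x$, the output has law $(1-\sigma)\Gamma_x+\sigma\Gamma_{1-x}=\Pi_x$. We debias a copy $y'$ by setting $\tilde y=(y'-\sigma')/(1-2\sigma')$.

### A.2 The Exhaustive Method

Draw $m=\lceil4T'/\nu\rceil$ items. Let $\mathcal C$ be the set of binary $N\times m$ matrices in which every row has at least $2T'$ ones and the set of columns satisfies the covering condition of Definition 1.

`Posterior-Greedy` puts a uniform prior on $\mathcal C$ and updates it by Bayes' rule after each rating. It shows the arriving user the unseen item that she likes with the highest posterior probability. After her $T'$-th visit she receives arbitrary new items.

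## B Proofs

### B.1 Accuracy Proofs

Think of all ratings and copies as generated in advance. The corrected trees depend only on these, the types, and the coins of `Split`. We regard $\hat\gamma(j,c)$ as defined for all $j,c\in Q$, so these estimates are independent of the centers and of $s$.

**Proof of Lemma 3.** Condition on the types and on the levels before $i$. Copies $2i-1$ and $2i$ have not been used.

The estimate $\hat\gamma(j,c)$ has mean $\gamma_V(j,c)$. It is a sum over $u\in V$ of independent terms of size $O(1/(N\pi_i))$, with total variance $O(1/(N\pi_i))$. By (1), $N\pi_ir_i^2=NK/(MB^i)\ge B$. Bernstein's inequality shows that the estimate is inaccurate with probability at most $2e^{-cB}$.

Given the groups, apply Hoeffding's inequality to the choice of probes and then to the noise. It shows that $\hat f_u$ is inaccurate with probability at most $4e^{-cJ}$. There are polynomially many estimates, so a union bound proves the second claim.

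Nesting is immediate. A node has at most $b$ children, so their weights sum to at most $2b=2Bw$. This gives the budget invariant.

Safety is trivial at the root. Consider a child with cell $Q'$ and audience $V'$, whose parent has audience $V$. Its items are within $3s+r_i\le4s$ of their center in $\gamma_V$. Hence $Q'$ has $\gamma_V$-diameter at most $8s\le2r_{i-1}$. Every $u\in V'$ has $f_u(Q')\ge\theta$. So for each $j\in Q'$,
$$|\{u\in V':x_j(u)=0\}|\le\frac1\theta\sum_{u\in V}f_u(Q')\mathbf 1\{x_j(u)=0\}\le\frac N{\theta|Q'|}\sum_{j'\in Q'}\gamma_V(j,j')\le\frac{2Nr_{i-1}}\theta.\qquad\blacksquare$$

**Proof of Lemma 4.** Fix a user $u$ and one tree. Let $\eta=\nu/(2AD)$ and $p_i=\eta Mr_i^d$. Then $p_i\ge\eta B^{3+D-i}\ge J$.

Call a pool item *typical* if, for each $1\le i\le D$, at least $p_i$ pool items lie within $\gamma$-distance $r_i$ of it. Partition the support into at most $Ar_i^{-d}$ parts of diameter at most $r_i$. The parts holding fewer than $p_i$ pool items hold at most $\nu M/(2D)$ in total. So at most $\nu M/2$ items are not typical.

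Let $G_0$ be the set of typical items that $u$ likes. Let $G_i$ consist of those $j\in G_{i-1}$ that lie in a level-$i$ node whose audience contains $u$ and whose cell contains every pool item within $\gamma$-distance $r_i$ of $j$. For $j$ in a level-$i$ node $(Q,V,w)$, put $\omega_i(j)=w/|Q|$. Define
$$W_i=\sum_{j\in G_i}\omega_i(j).$$
Then $\mathbb EW_0\ge\nu K/2$ and $0\le W_i\le K(2B)^i$.

*Step 1: the tree contributes at least $B^2W_i$ items to the menu.* Let $j\in G_i$ with $i\ge1$. Its level-$i$ cell has at least $p_i$ items, so $\omega_i(j)\le B\omega_{i-1}(j)+1/p_i$. Iterating gives, for every $i\ge0$,
$$\omega_i(j)\le\frac{KB^i}M+\sum_{i'=1}^i\frac{B^{i-i'}}{p_{i'}}\le B^{-3}(1+D/\eta)\le B^{-2}.$$
Thus every cell meeting $G_i$ has $B^2w\le|Q|$ and contributes $B^2w$ items.

*Step 2: one level loses only a constant factor.* Condition on the earlier levels and on the corrected distance estimates at level $i$. Let $j\in G_{i-1}$ lie in the node $(Q,V,w)$. Write $\mathcal B(t)=\{j'\in Q:\gamma_V(j,j')\le t\}$. Let $E_j$ be the event that some center lies in $\mathcal B(5s)$ and that the first such center $c$ lies in $\mathcal B(s)$.

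Suppose $E_j$ holds, and let $j'$ be a pool item with $\gamma(j,j')\le r_i$. Then $j'\in Q$ because $j\in G_{i-1}$. Since $r_i\le s$, we have $\hat\gamma(j',c)\le3s$. Every earlier center $c'$ has $\hat\gamma(j',c')>5s-2r_i\ge3s$. So $j'$ is assigned to $c$.

The group $Q'$ of $c$ therefore contains all such $j'$. It has at least $p_i\ge J$ items and is kept. Its items are within $4s$ of $c$, so $Q'\subseteq\mathcal B(5s)$. With $v=|\mathcal B(5s)|$ we obtain
$$\omega_i(j)\ge\max\Big\{\frac1v,\frac b{|Q|}\Big\}\ \text{ on }E_j,\qquad \Pr(E_j\mid s)\ge\frac{|\mathcal B(s)|}{2v}\min\Big\{1,\frac{bv}{|Q|}\Big\}.$$
The maximum times the minimum equals $b/|Q|=B\omega_{i-1}(j)$. By the AM–GM inequality and telescoping,
$$\mathbb E_s\frac{|\mathcal B(s)|}{|\mathcal B(5s)|}\ge\Big(\frac{|\mathcal B(r_i)|}{|\mathcal B(r_{i-1})|}\Big)^{1/\tau}\ge M^{-1/\tau}\ge2\kappa,$$
where we used $M\le n^2$ and $\tau\ge\frac\epsilon{14}\log_5n$. Hence $\mathbb E[\omega_i(j)\mathbf 1_{E_j}]\ge\kappa B\omega_{i-1}(j)$.

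On $E_j$, the item $j$ belongs to $G_i$ unless $u$ leaves the audience, which requires $f_u(Q')<3\theta$. The items liked by $u$ in such cells have total $\omega_i$-weight at most $3\theta K(2B)^i$. Therefore
$$\mathbb EW_i\ge\kappa B\,\mathbb EW_{i-1}-3\theta K(2B)^i .$$
By the choice of $\theta$, this gives $\mathbb EW_i/(KB^i)\ge\kappa^D\nu/2-3D\theta2^D=\kappa^D\nu/4$.

*Step 3: combining the trees.* Across the $S$ trees, the variables $W_i/(KB^i)$ are independent, lie in $[0,2^D]$, and have means bounded below by a positive constant. By Hoeffding's inequality their sum is at least $1$ with probability at least $1-n^{-4}$. Step 1 and a union bound over $u$ and $i$ finish the proof. $\blacksquare$

### B.2 Regret Upper Bounds

**Proof of Theorem 5.** Put $\rho=N^{-1/2}+n^{-1/(d+2)}$. If $D$ does not exist, then $B^4\rho\ge1$ and the trivial bound $\mathrm{Reg}\le T$ suffices. Otherwise the maximality of $D$ gives $B^{-D}\le B^4\rho$, so $K\le1+B^9T\rho$. We show that $\mathrm{Reg}\le KB^4$. This proves the theorem because $B^{13}\le n^\epsilon$.

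*The schedule is feasible.* For the analysis, extend the arrival sequence past round $n$ if necessary. At level $i$, one tree has at most $K(2B)^i$ centers and $JK(2B)^i$ probes. Except with negligible probability, the following also hold:

- each user lies in at most $2M\pi_i=2KB^i$ level-$i$ panels per tree;
- each user arrives between $KB^{i+1}/16$ and $KB^{i+1}/4$ times in each level-$i$ batch.

A user thus has $O(KB^i\log^2n)\le KB^{i+1}/16$ requests per batch, and all are answered. By the end of level $i$ she has made fewer than $KB^{i+1}$ visits. By Lemma 4 her level-$(i-1)$ menu does not run out. Since $T'\le KB^{D+2}$, her final menu does not run out either.

Together with Lemma 3, this shows that the algorithm follows the corrected run with probability $1-O(n^{-2})$. The failure event adds $o(1)$ to the regret.

*Counting dislikes.* Every recommendation is a requested pair or a menu pair, and no pair is used twice. It suffices to count all such pairs with $x_j(u)=0$ in the corrected run.

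By safety and the budget invariant, the level-$i$ menus of one tree contain at most
$$B^2K(2B)^i\cdot2Nr_{i-1}/\theta=O(KNB^3)$$
disliked pairs. A level-$i$ request pairs an item with a member of its level-$(i-1)$ audience. So the expected number of disliked requests at that level is at most
$$\big((J+1)K(2B)^i+M\pi_i\big)\cdot2Nr_{i-2}/\theta=O(JKNB^2).$$
Summing over levels and trees and dividing by $N$ gives $O(KB^3\log n)\le KB^4/2$. By (1), all objects have polynomial size, so the running time is polynomial. $\blacksquare$

**Proof of Remark 6.** Use the exact ratings as the copies. Then $N\pi_i\hat\gamma$ is binomial with mean $N\pi_i\gamma_V$.

If $\gamma_V\le r_{i-1}$, Bernstein's inequality bounds the probability of inaccuracy by $2\exp(-cN\pi_ir_i^2/r_{i-1})=2\exp(-cNK/(MB))$. If $\gamma_V>r_{i-1}$, the same bound applies to the event $\hat\gamma\le3r_{i-1}/5$. Outside that event, correcting the estimate changes no assignment.

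So $NK\ge MB^2$ can replace the first inequality in (1). It holds when $D$ is the largest integer with $B^{D+6}\le N$ and $B^{(d+1)D+1}\le n$. Then $B^{-D}\le B^7(1/N+n^{-1/(d+1)})$. The rest of the proof is unchanged after rescaling $\epsilon$. $\blacksquare$

**Proof of Theorem 7.** By Chernoff bounds, with probability $1-O(n^{-2})$ the true matrix $X$ lies in $\mathcal C$ and no user arrives more than $T'$ times. Condition on such an $X$ and such arrivals.

Every matrix in $\mathcal C$ has at least $T'$ ones among the unseen entries of the arriving user. So the recommended item has posterior like probability $p\ge T'/m\ge\nu/5$.

In each round, the expected increase of the log posterior mass of $X$ is the Kullback–Leibler divergence between the true and the predicted law of the rating. This is always nonnegative. If the item is disliked, the two laws are Bernoulli$(\sigma)$ and Bernoulli$(\sigma+(1-2\sigma)p)$. By Pinsker's inequality the divergence is then at least $2(1-2\sigma)^2p^2$. The total increase is at most $\ln|\mathcal C|$, so the expected number of dislikes is $O(\ln|\mathcal C|)$.

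To bound $|\mathcal C|$, order the columns of a matrix by farthest-point traversal. Column $k+1$ is within distance $r=(A/k)^{1/d}$ of an earlier column. Otherwise $r<1$ and the first $k+1$ columns have pairwise distances above $r$, contradicting the covering condition.

The matrix is therefore specified by the order, a parent for each column after the first, and a list of at most
$$F=N+N\sum_{k<m}(A/k)^{1/d}=O(Nm^{1-1/d})$$
entries to flip. Hence $\ln|\mathcal C|\le2m\ln m+F\ln(Nm+1)$. Since $m=O(T\log n)$, the theorem follows. $\blacksquare$

### B.3 The Lower Bound for All Algorithms

**Two simple instances.** Let $\mu$ be uniform on a uniformly random type and its complement. Each user's first recommendation is disliked with probability $1/2$, so the worst-case regret is $\Omega(1)$.

Next, let $\mu$ be uniform on the type liked by everyone and the type disliked only by user 1. That user's preferences are independent fair coins which no other rating reveals. So the regret is at least $T/(2N)$. Both instances lie in $\mathcal M$.

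**The main instance.** Let $h=n^{-\epsilon}\min\{n^{-1/(d+2)},T^{-1/d}\}$. If $Nh\le n^\epsilon$, then $T/N\ge n^{-\epsilon}Th$, and Theorem 8 follows after rescaling $\epsilon$. So assume $Nh>n^\epsilon$. We show that the worst-case regret is $\Omega(Th)$.

Put $L=\lfloor(4h)^{-d}\rfloor$ and $k=\lceil n^{-\epsilon}h^{-2}\rceil$. Then $L$ is polynomially bounded in $n$, and
$$T'/L\le n^{-\epsilon/2},\qquad 2n/(kL)\le n^{-\epsilon},\qquad kh^2\le2n^{-\epsilon}. \tag{2}$$

Generate $L$ types by letting each user dislike each type independently with probability $h$. Let $\mu$ be uniform on this list. Except with negligible probability, each type is disliked by at most $2hN$ users and each user likes at least half of the list. The support then has diameter at most $4h$ and at most $(4h)^{-d}$ points, so $\mu\in\mathcal M$.

Fix the algorithm's coins and an arrival sequence in which no user appears more than $T'$ times. Number the items $1,\dots,n$ in order of first use. Let $z\in[L]^n$ be their independent uniform *labels*, which index their types. Let $P_z$ be the law of the rating sequence given $z$, averaged over the random types and the noise.

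Define the *crowding* $\chi_t(z)$ as the largest number of items with a common label that any one user has rated in the first $t$ rounds. Suppose the arriving user has already rated $a$ items with the label of the current item. Each of these ratings has likelihood ratio in $[\lambda^{-1},\lambda]$. Hence, given $z$ and the past,
$$h\lambda^{-a}\le\Pr(\text{she dislikes the current item})\le h\lambda^a. \tag{3}$$

Let $g$ be a large constant integer, chosen below.

**Lemma 12.** Let $z$ and $z'$ agree outside a set $I$ of at most $g$ items. Let $E$ be a set of rating sequences of length $t$ on which $\chi_t(z)\le3g$ and each item of $I$ is rated at most $k$ times. Then $P_z(E)\le2P_{z'}(E)+\delta$, where $\delta=\exp(-cn^\epsilon)$.

*Proof.* Stop just before any round that would violate either condition. This is a stopping time, because each recommendation is determined by earlier ratings. Until then the crowding under $z'$ is at most $4g$. By (3), the conditional probability of a zero rating lies in $[\sigma,\sigma+h\lambda^{4g}]$ under both laws.

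The two conditional laws can differ only if both of the following hold:

- the user has rated an item of $I$, counting the current round;
- the $z$-label of the current item lies in $z(I)\cup z'(I)$.

There are at most $gk$ such users, and each has at most $2g\cdot3g$ such rounds. So there are $O(k)$ such rounds, and they are predictable. In each, the log likelihood ratio changes by $O(h)$, with conditional $P_z$-mean $O(h^2)$. By Azuma's inequality and (2), the stopped likelihood ratio exceeds $2$ with $P_z$-probability at most $\exp(-c/(kh^2))$. The lemma follows. $\blacksquare$

**Proof of Theorem 8.** We show that $\Pr(\chi_n\ge2g)=o(1)$. Call an item *heavy* once it has been rated $k$ times, and *light* before that. When the crowding first equals $2g$, some user has rated either $g$ light items or $g$ heavy items with a common label.

*Light items.* Fix a time $t$, a user $u$, and a set $I$ of $g$ items. Consider the event that $z$ is constant on $I$, that $u$ has rated all of $I$ by time $t$, that these items are still light, and that $\chi_t\le2g$.

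Apply Lemma 12 and average over $z'$ obtained by resampling the labels on $I$. The event has probability at most
$$L^{1-g}\big(2\Pr(u\text{ has rated all of }I\text{ by time }t)+\delta\big).$$
At most $(T')^g$ sets $I$ are rated by $u$. Summing over $I$, $u$ and $t$ gives at most $2n^2L(T'/L)^g+n^{g+2}\delta$. By (2), this is $o(1)$ when $g$ is large enough.

*Heavy items.* Fix a label $\ell$. For $0\le i\le g$, let $H_i$ be the event that at some time $t$ at least $i$ heavy items have label $\ell$ and $\chi_t\le3g-i$.

Let $i\ge1$ and suppose $H_i$ holds. Consider the time $t$ at which the $i$-th such item $j$ receives its $k$-th rating. Changing the label of $j$ leaves at least $i-1$ heavy items with label $\ell$ and increases the crowding by at most one. So Lemma 12 with $I=\{j\}$, averaged over the new label, gives
$$\Pr(H_i)\le\sum_{j,t}\frac1L\Big(2\Pr\big(H_{i-1}\text{ holds and }j\text{ becomes heavy at time }t\big)+\delta\Big).$$
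At most $n/k$ items ever become heavy. Hence $\Pr(H_i)\le\frac{2n}{kL}\Pr(H_{i-1})+n^2\delta$. By (2), $L\Pr(H_g)=o(1)$ when $g$ is large enough. A union bound over $\ell$ handles the heavy case.

Thus $\Pr(\chi_n\ge2g)=o(1)$. By (3), every round is a dislike with probability at least $h\lambda^{-2g}/2$. Average over the coins and arrivals, and discard the negligible event $\mu\notin\mathcal M$. Some $\mu\in\mathcal M$ then has regret $\Omega(Th)$. Combining this with the two simple instances and rescaling $\epsilon$ proves the theorem. $\blacksquare$

### B.4 The Lower Bound for Polynomial Time

Assume Conjecture 9. A *test* $\phi$ is a randomized circuit of polynomial size, and $\mathbb P(\phi)$ denotes its acceptance probability. The next two lemmas hold eventually along every subcritical sequence of sizes and every sequence of tests. By taking worst cases, they hold uniformly over sizes and tests that obey fixed polynomial bounds.

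**Lemma 13.** For every constant $C$, we have $\mathbb P(\phi)\le2\mathbb Q(\phi)+m_1^{-C}$. The same holds with $\mathbb P$ and $\mathbb Q$ exchanged.

*Proof.* We may assume that $\phi$ starts by permuting rows and columns at random. Let $t=\lceil\ln^2m_1\rceil$ and $m_i'=\lfloor m_i/t\rfloor$. The sizes $(m_1',m_2',k_1,k_2)$ are subcritical. For an $m_1'\times m_2'$ matrix $Y'$, let $\psi(Y')$ be the probability that $\phi$ accepts after $Y'$ is padded to size $m_1\times m_2$ with fresh Bernoulli$(q)$ entries.

Draw $Y'$ from the planted or the null law, and let $p$ be $\mathbb P(\phi)$ or $\mathbb Q(\phi)$ respectively. We claim that
$$\mathbb E|\psi(Y')-p|\le p\sqrt{2\ln(e/p)/t}, \tag{4}$$
where the right side is read as $0$ if $p=0$.

By symmetry, fix the planted block in the top left corner. In the null case take it to have no rows and no columns. The other entries of the large matrix have a product law $\Omega$. Their law conditional on acceptance has divergence at most $\ln(1/p)$ from $\Omega$.

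Choose $t$ windows of size $m_1'\times m_2'$ that contain the planted rows and columns and otherwise use disjoint rows and columns. They share no random entries. By superadditivity and symmetry, the conditional law of each window has divergence at most $\ln(1/p)/t$ from its law under $\Omega$. Its density with respect to that law is $\psi/p$. Pinsker's inequality gives (4).

Suppose the lemma fails along a subsequence. Let $p_+$ and $p_-$ be the larger and the smaller acceptance probability, so $p_+>2p_-+m_1^{-C}$. The right side of (4) is increasing in $p$, so it is $o(p_+)$ under both laws. With probability $1-o(1)$, we then have $\psi(Y')\ge0.9p_+$ under one law and $\psi(Y')\le0.6p_+$ under the other. Estimating $\psi(Y')$ from polynomially many paddings distinguishes the two laws. This contradicts Conjecture 9. $\blacksquare$

Now mark one entry. Let $\mathbb P_*$ be $\mathbb P$ conditioned on the planted block containing it. Let $\mathbb Q_*$ be $\mathbb Q$ conditioned on that entry being one.

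**Lemma 14.** For every constant $C$, we have $\mathbb P_*(\phi)\le3\mathbb Q_*(\phi)+m_1^{-C}$. The same holds with $\mathbb P_*$ and $\mathbb Q_*$ exchanged.

*Proof.* Reveal the other entries of the marked column and the marked row. Let $v_1$ and $v_2$ be their respective numbers of ones. Under both laws, $|v_i-qm_i|\le\sqrt{m_i}\ln m_i$ except with probability $m_1^{-\omega(1)}$. In that range, the likelihood ratio of the revealed entries is
$$\prod_{i=1}^2\ \prod_{l=0}^{k_i-2}\frac{v_i-l}{q(m_i-1-l)}=1+o(1),$$
because $k_i\ln m_i/\sqrt{m_i}\to0$.

Given the revealed entries, consider the $v_1\times v_2$ submatrix indexed by their ones. Under $\mathbb P_*$ it contains a uniformly placed $(k_1-1)\times(k_2-1)$ block. Under $\mathbb Q_*$ it is null. All remaining entries are null under both laws. Apply Lemma 13 to this submatrix, with a larger $C$ and with the revealed entries built into the test. Then average over the revealed entries. $\blacksquare$

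**Proof of Theorem 10.** Let $h=n^{-\epsilon}\min\{N^{-1/2},n^{-1/(2d+1)}\}$. As before, the bound $T/(2N)$ lets us assume $Nh>n^\epsilon$. It suffices to prove that the worst-case regret is $\Omega(Th)$. Set
$$a=\lceil hN\rceil,\qquad L=\lfloor(4h)^{-d}\rfloor,\qquad m=\lceil hn\rceil,\qquad\beta=q/48 .$$

For $0\le\ell\le L$, define a random distribution $\mu_\ell$ with three kinds of types:

- a type disliked by everyone, of mass $1/2$;
- $\ell$ *flawed* types, each of mass $\beta/L$, where type $i$ is disliked exactly by an independent uniform set $F_i$ of $a$ users;
- a *perfect* type liked by everyone, which has the remaining mass of at least $1/4$.

Two sets cover the support when $r\ge4h$. When $r<4h$, we use $L+2\le2r^{-d}$ singletons. So $\mu_\ell\in\mathcal M$.

Suppose a polynomial-time algorithm makes at most $\beta hn/10$ dislikes in expectation on every member of $\mathcal M$. Under $\mu_\ell$, each new item is disliked with probability at least $1/2$. By Markov's inequality, the algorithm uses more than $m$ items with probability at most $1/2$. Stop it when it asks for item $m+1$. The stopped run has expected length at least $n/2$.

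For the stopped run on $\mu_\ell$, averaged over the sets $F_i$, define three expected counts:

- $s_\ell$, the number of recommendations of perfect items;
- $t_\ell$, the number of recommendations of flawed type $\ell$;
- $e_\ell$, the number of dislikes on flawed type $\ell$.

We claim that for $1\le\ell\le L$,
$$e_\ell\ge\frac{2\beta h}{3L}\,s_{\ell-1}-o(1/L),\qquad t_\ell\le\frac{12\beta n}{qL}+o(1/L). \tag{5}$$

*Embedding the planted block.* Call one of the first $m$ items *open* if it is perfect or of flawed type $\ell$. Condition on the set $O$ of open items, all ratings of the other items, the arrivals, and the algorithm's coins. These data have the same law under $\mu_\ell$ and $\mu_{\ell-1}$, where under $\mu_{\ell-1}$ all open items are perfect. Except with negligible probability, $|O|\ge m/8$.

Under $\mu_\ell$, each open item has type $\ell$ independently with a probability $\alpha\in[2\beta/L,4\beta/L]$. Fix a user $u$ and an item $j\in O$. Condition further on $u\in F_\ell$, on $j$ having type $\ell$, and on the number $b$ of items of type $\ell$. Except with negligible probability, $b\le2\alpha m+\ln^2n$. We have
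$$a\le2n^{-\epsilon}\sqrt N,\qquad m/L^2=O(h^{2d+1}n)=O(n^{-3\epsilon}),\qquad n^\epsilon\le N,\,m\le n .$$
So the sizes $(N,|O|,a,b)$ are subcritical.

Given an $N\times|O|$ binary matrix $Y$, generate the ratings of the open items independently. Output $0$ with probability $1-\sigma$ where $Y$ is one. Output $0$ with probability $(\sigma-q(1-\sigma))/(1-q)\in[0,1]$ where $Y$ is zero. A Bernoulli$(q)$ entry then yields $0$ with probability $\sigma$, which is the law of a noisy like. A planted entry yields a noisy dislike.

Run the stopped algorithm on these ratings. Under $\mathbb P_*$ with $(u,j)$ marked, this reproduces the conditioned run on $\mu_\ell$. Under $\mathbb Q$, it reproduces the run on $\mu_{\ell-1}$.

*The first inequality in (5).* Let the test accept if $j$ is shown to $u$. This event does not depend on $Y_{uj}$, which is read only afterwards. So it has the same probability under $\mathbb Q_*$ and $\mathbb Q$. By Lemma 14,
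$$\Pr(j\text{ is shown to }u\mid j\text{ has type }\ell,\ u\in F_\ell)\ge\tfrac13\,\mathbb Q(j\text{ is shown to }u)-n^{-C}$$
for any constant $C$. The conditioning event has probability $\alpha a/N\ge2\beta h/L$. Multiply by this probability, sum over $u$ and $j$, and average over the conditioned data.

*The second inequality in (5).* Fix a user $u'$ and let the test accept if $j$ is shown to $u'$. Use Lemma 14 and $\mathbb Q_*\le\mathbb Q/q$. Averaging over a uniform marked user $u$ removes the conditioning on $F_\ell$. This gives
$$\Pr(j\text{ is shown to }u'\mid j\text{ has type }\ell)\le\tfrac3q\,\mathbb Q(j\text{ is shown to }u')+n^{-C}.$$
Multiply by $\alpha\le4\beta/L$ and sum over $u'$ and $j$. At most $n$ pairs are shown, so (5) follows.

*Conclusion.* The flawed types are exchangeable. By (5), under $\mu_{L-1}$ they receive at most $(L-1)t_{L-1}\le n/4+o(1)$ recommendations in expectation. The type disliked by everyone receives at most $\beta hn/10=o(n)$. Hence $s_{L-1}\ge n/5$.

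By (5) again, the expected number of dislikes under $\mu_L$ is at least
$$Le_L\ge\tfrac2{15}\beta hn-o(1)>\beta hn/10 .$$
This contradicts our supposition. The worst-case regret therefore exceeds $\beta hT/10$, and rescaling $\epsilon$ completes the proof. $\blacksquare$

## C External Results Used in Proofs

### C.1 Concentration

- **Azuma–Hoeffding.** A sum of $k$ martingale differences, each at most $a$ in absolute value, exceeds $t$ with probability at most $\exp(-t^2/(2ka^2))$. The same bound holds for a sample of size $k$ drawn without replacement from a centered population in $[-a,a]$.
- **Bernstein.** A sum of independent centered variables, each at most $a$ in absolute value and with total variance $v$, exceeds $t$ with probability at most $\exp(-t^2/(2v+2at/3))$.
- **Chernoff.** A binomial variable $Z$ with mean $m$ satisfies $\Pr(Z\le m/2)\le e^{-m/8}$, $\Pr(Z\ge3m/2)\le e^{-m/12}$, and $\Pr(Z\ge2m+t)\le e^{-t}$.

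### C.2 Divergence

- **Pinsker.** $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.
- **Superadditivity.** If $Q=Q_1\otimes\dots\otimes Q_t$ and $P$ has marginals $P_1,\dots,P_t$, then $\sum_i\mathrm{KL}(P_i\|Q_i)\le\mathrm{KL}(P\|Q)$.
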